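# A Short Analysis of Adaptive Sampling for Attraction and Avoidance Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Permutation tests can measure how strongly two moving objects attract or avoid each other. Li et al. gave an adaptive algorithm that retrieves, from $m$ trajectories, those whose significance value with a query trajectory reaches a threshold $\Lambda$. Their main theorem covers thresholds $\Lambda\in[1/2,1]$ and accuracy $\epsilon\in(0,1)$. It says that the answer is $\epsilon$-approximate, and that $O(\frac m\epsilon\ln\frac m{\epsilon^2})$ permutations are used in expectation if the significance values are uniformly distributed.

In this paper, we give a short, self-contained proof for the unchanged algorithm. We count the rounds in which a running estimate is inaccurate. This count bounds both the wrong decisions and the excess sampling, so one expectation yields both halves of the theorem, with explicit constants.

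## 1. INTRODUCTION

Tracking data lets us ask whether two animals, or two people, seek each other out or keep apart. Li, Ding, Wu, Lei, Kays and Crofoot [7] answer by comparing how often two objects meet with how often they would meet if one trajectory were shuffled in time. The resulting *significance value* is #P-hard to compute exactly, so they estimate it from random permutations.

A natural database question follows: which trajectories have significance at least $\Lambda$ with a given query? The algorithm AdaptSample of [7] keeps a running estimate for each trajectory and stops sampling once the estimate is far from $\Lambda$. Its guarantee, Theorem 4 of [7], is the main algorithmic result of that paper and the subject of this one.

The original proof treats early rejections, early acceptances, final decisions and cost separately, and leaves several steps in outline. The following example suggests that these cases have a common cause.

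EXAMPLE 1. *Let $\Lambda=0.9$, and consider a trajectory with significance $0.3$. It can be accepted only if its estimate is far from $0.3$. It can stay undecided in a late round only for the same reason. A trajectory with significance $0.89$ may stay undecided even when its estimate is accurate. Under a uniform distribution, however, few trajectories lie so close to the threshold.*

We therefore call a round *bad* when the estimate misses the true value by more than a set tolerance, and we count the bad rounds. A wrong decision requires a bad round. A round in which sampling continues is either bad or shows that the true value is near $\Lambda$. It remains only to bound the expected count.

The contributions are as follows, for $0<\epsilon<1$ and $1/2\le\Lambda\le1$, the threshold range used in the proof of [7].

- We prove both halves of the theorem from one expectation. The only probabilistic tool is Hoeffding's inequality, whose short proof we include.
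- We obtain explicit bounds. On every database, at most 2 trajectories are misjudged in expectation. For uniform significance values and $m\ge4$, our cost bound is tight for this algorithm up to a constant factor.

Section 2 defines the problem. Section 3 treats a single significance value, and Section 4 proves the theorem. Section 5 describes related work, Section 6 discusses tightness and the assumptions, and Section 7 concludes.

## 2. SIGNIFICANCE AND THRESHOLD QUERIES

### 2.1 Preliminaries

The definitions in this section are those of [7]. A trajectory is a sequence of $n$ locations. The *meeting frequency* $\mathrm{freq}(Q,S)$ is the number of timestamps at which trajectories $Q$ and $S$ are within a fixed distance $d$.

Draw a uniformly random permutation $\sigma$ of the timestamps, and record the *sample*

$$
X=\begin{cases}
1, & \mathrm{freq}(Q,S)>\mathrm{freq}(Q,\sigma(S));\\
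1/2, & \mathrm{freq}(Q,S)=\mathrm{freq}(Q,\sigma(S));\\
0, & \text{otherwise.}
\end{cases}
$$

DEFINITION 2.1. *(Significance Value) The significance value of attraction is $\mathrm{sig}(Q,S)=\mathrm E[X]$.*

Avoidance is handled by replacing $X$ with $1-X$. We use only that $X\in[0,1]$, so everything below applies to both relationships.

### 2.2 Problem Definition

Given a database $\mathcal D$ of $m$ trajectories, the *threshold query* $(Q,\Lambda)$ asks for all $S\in\mathcal D$ with $\mathrm{sig}(Q,S)\ge\Lambda$.

DEFINITION 2.2. *($\epsilon$-approximate Answer) An answer $\mathcal A\subseteq\mathcal D$* misjudges *$S$ if*

- *$S\in\mathcal A$ and $\mathrm{sig}(Q,S)<\Lambda/(1+\epsilon)$, or*
- *$S\notin\mathcal A$ and $\mathrm{sig}(Q,S)>\Lambda/(1-\epsilon)$.*

*The answer is $\epsilon$-approximate if it misjudges $O(1)$ trajectories in expectation.*

## 3. ESTIMATING A SIGNIFICANCE VALUE

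Fix $Q$ and $S$. Write $p=\mathrm{sig}(Q,S)$, and let $\hat p_i$ be the average of $i$ independent samples.

LEMMA 1. *(Hoeffding [6]) For every $w>0$,*

$$\Pr\big[\,|\hat p_i-p|>w\,\big]\le 2e^{-2iw^2}.$$

PROOF. Let $\psi(\lambda)=\ln\mathrm E[e^{\lambda(X-p)}]$, so that $\psi(0)=\psi'(0)=0$. The value $\psi''(\lambda)$ is the variance of $X$ after its distribution is reweighted by $e^{\lambda X}$. A variable in $[0,1]$ has variance at most $1/4$, so $\psi(\lambda)\le\lambda^2/8$. Apply Markov's inequality to $e^{\lambda i(\hat p_i-p)}$ with $\lambda=\pm4w$. Each tail has probability at most $e^{i(\lambda^2/8-|\lambda|w)}=e^{-2iw^2}$. □

The lemma covers samples equal to $1/2$, so ties need no special treatment. It also gives the two fixed-sample results of [7] directly:

- If $p\ge1/2$ and $i\ge\frac2{\epsilon^2}\ln\frac2\delta$, take $w=\epsilon/2$. Then $|\hat p_i-p|\le\epsilon p$ with probability at least $1-\delta$. This implies their Theorem 2.
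- If $\Lambda\ge1/2$, $\epsilon<1$ and $i\ge\frac8{\epsilon^2}\ln2m$, take $w=\epsilon/4$. Then the test $\hat p_i\ge\Lambda$ misjudges $S$ with probability at most $1/m$. This implies their Theorem 3.

## 4. THRESHOLD QUERY PROCESSING

### 4.1 The Algorithm

Set

$$
N_0=\frac{4\ln 2m}{\epsilon^2\Lambda},\qquad N=\lceil N_0\rceil,\qquad L=\ln(2mN_0)=\ln\frac{8m\ln2m}{\epsilon^2\Lambda}.
$$

The stopping bounds of [7] are

$$
l(i)=\Lambda-2\sqrt{\Lambda L/i},\qquad u(i)=\Lambda+2\sqrt{\Lambda L/i}.
$$

> **AdaptSample**, for each $S\in\mathcal D$:
>
> 1. For $i=1,\dots,N$:
>    - Draw a fresh permutation and update $\hat p_i$.
>    - If $\hat p_i<l(i)$, reject $S$ and stop.
>    - If $\hat p_i>u(i)$, accept $S$ and stop.
> 2. If $S$ is still undecided, accept it exactly when $\hat p_N\ge\Lambda$.

**Algorithm 1:** The procedure of [7], written for one trajectory. The output $\mathcal A$ is the set of accepted trajectories. The original interleaves the loops, which changes neither the output nor the cost.

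Define the tolerances

$$
w_i=\sqrt{\Lambda L/i}\quad(i<N),\qquad w_N=\epsilon\Lambda/2 .
$$

Let $T$ be the first $i<N$ with $|\hat p_i-\Lambda|>2w_i$, or $T=N$ if there is none. The algorithm spends $T$ permutations on $S$. However it stops, it accepts $S$ exactly when $\hat p_T\ge\Lambda$.

### 4.2 Accuracy and Cost

THEOREM 1. *Let $0<\epsilon<1$ and $1/2\le\Lambda\le1$.*

*(a) On every database, AdaptSample misjudges at most 2 trajectories in expectation. Its answer is therefore $\epsilon$-approximate.*

*(b) If each $\mathrm{sig}(Q,S)$ is uniformly distributed in $[0,1]$, the expected number of permutations is at most*

$$m+2+\frac{24m}{\epsilon}\sqrt{L\ln2m}.$$

*For $m\ge2$, this is $O\big(\frac m\epsilon\ln\frac m{\epsilon^2}\big)$.*

PROOF. Fix the database and a trajectory $S$. Imagine that all $N$ samples for $S$ are drawn in advance. Call round $i\le N$ *bad* if $|\hat p_i-p|>w_i$, and let $B$ be the number of bad rounds. By Lemma 1, with $N-1\le N_0\le N$ and $2\Lambda\ge1$,

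$$
\mathrm E[B]\le 2N_0e^{-2\Lambda L}+2e^{-2\Lambda\ln2m}\le\frac1m+\frac1m=\frac2m. \tag{1}
$$

(a) If $S$ is misjudged, then $|\Lambda-p|>\epsilon\Lambda/2$ and $\Lambda$ lies between $\hat p_T$ and $p$. Hence

$$|\hat p_T-p|=|\hat p_T-\Lambda|+|\Lambda-p|>w_T,$$

by the first term if $T<N$ and by the second if $T=N$. So round $T$ is bad, which forces $B\ge1$. By (1), this has probability at most $2/m$. Sum over $S$.

(b) In each round $i<T$ we have $|\hat p_i-\Lambda|\le2w_i$. So either the round is bad or $|p-\Lambda|\le3w_i$. Hence

$$
T\le 1+B+\#\{\,i<N:\ |p-\Lambda|\le3w_i\,\}. \tag{2}
$$

A uniform $p$ satisfies $|p-\Lambda|\le3w_i$ with probability at most $6w_i$. Since $\sum_{i<N}i^{-1/2}\le2\sqrt{N_0}$, taking expectations in (2) gives

$$
\mathrm E[T]\le1+\frac2m+12\sqrt{\Lambda LN_0}=1+\frac2m+\frac{24}\epsilon\sqrt{L\ln2m}.
$$

Sum over $S$. For $m\ge2$, finally, $\ln2m\le L\le\ln(16m^2/\epsilon^2)\le6\ln(m/\epsilon^2)$. □

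The proof needs no independence between trajectories, so they may share permutations. If $N_0$ is rounded down instead of up, the second term in (1) grows by a factor of at most $e^{2w_N^2}\le\sqrt e$. The theorem then holds with both constants 2 replaced by 3.

## 5. RELATED WORK

**The original proof.** The algorithm, the theorem and the idea of summing the widths of the stopping intervals are due to Li et al. [7]. We know of no other published proof of their theorem. Ours removes the following parts of theirs.

- They quote an estimator theorem [10] for 0/1 samples of mean at least $1/2$, and extend it to ties by an outlined coloring argument. Lemma 1 needs neither the restriction nor the extension.
- They analyze the two early errors and the final decision separately, multiplying success probabilities across dependent rounds. Here all errors imply the same event, that round $T$ is bad.
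- They assert a reduction of the cost to $\Lambda=1$, and sum the widths without accounting for the difference between $\hat p_i$ and $p$. Inequality (2) holds throughout our range of $\Lambda$, and $B$ accounts for that difference.

**Elimination algorithms.** Discarding candidates by Hoeffding bounds is the method of Hoeffding races [9] and successive elimination [3]. Comparing many means with one threshold is the thresholding bandit problem [8].

The closest cost result we know is that of Zhang, Zou and Tse [11], for a different multiple-testing algorithm. They bound the samples for each hypothesis in terms of its gap to the threshold, add the full budget times a failure probability, and average over the gaps. Charging failures that way with probability $2/m$ would add $2N$ to our total, which exceeds the target for fixed $m$ as $\epsilon\to0$. In (2), a bad round costs one sample. We therefore need no conditioning on a good event and no gap-dependent stopping bound.

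**Origin of the ingredients.** Bounding a sample count by a main term plus the number of failed confidence bounds is the device in the analysis of UCB1 by Auer, Cesa-Bianchi and Fischer [1]. Sequential Monte Carlo tests were studied by Besag and Clifford [2], and Gandy [4] bounds their stopping times with Hoeffding's inequality. Hahn [5, Appendix A.2] splits the probability of continuing into a near-threshold term and a Hoeffding term, as (2) does in expectation.

We claim no new probabilistic technique. Our contribution is to include the final decision in the same count, with tolerances for which (1) alone proves the whole theorem.

## 6. DISCUSSION

The remarks in this section are not needed for Theorem 1.

**Tightness.** The same count gives a matching lower bound.

PROPOSITION 1. *Under the assumptions of Theorem 1(b), with $m\ge4$, AdaptSample uses at least $\frac m\epsilon\sqrt{L\ln2m}$ permutations in expectation.*

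PROOF. Put $x=\epsilon^{-2}\ln2m\ge\ln8$. Then $N_0\le8x$, so $L\le x+\ln(8x)\le3x$. Hence

$$w:=\sqrt{\Lambda L/N_0}=\Lambda\sqrt{L/(4x)}\le\Lambda,$$

and $p\in[\Lambda-w,\Lambda]$ with probability $w$. Given such a $p$, inequality (1) shows that $B=0$ with probability at least $1/2$. In that case $|\hat p_i-\Lambda|\le w_i+w\le2w_i$ for all $i<N$, so $T=N$. Thus $\mathrm E[T]\ge N_0w/2=\epsilon^{-1}\sqrt{L\ln2m}$. □

**The uniform distribution.** Trajectories of finite length have discrete significance values, so uniformity is an idealization. The proof of Theorem 1(b) uses only that $\Pr[\,|p-\Lambda|\le3w_i\,]\le6w_i$ for $i<N$. If these inequalities hold up to a factor $C$, the cost bound holds up to the same factor.

**The range of the threshold.** Li et al. consider only thresholds above $1/2$ meaningful (their Section 2.3), and their proof works with $\Lambda\in[1/2,1]$. They do not repeat this in the statement of the theorem, but some restriction is necessary.

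To see this, take $\Lambda=1/100$ and $\epsilon=1/2$. Let $a$ and $b$ be locations more than $d$ apart. Let $Q$ consist of 99 copies of $a$ followed by $b$, and let every $S$ consist of 99 copies of $b$ followed by $a$. A sample equals $1/2$ with probability $1/100$ and equals $0$ otherwise. So $p=1/200<\Lambda/(1+\epsilon)$.

For $k=\lceil L/6\rceil\le N$, we have $u(k)\le0.01+2\sqrt{0.06}<1/2$. Hence $S$ is wrongly accepted whenever its first $k$ samples all equal $1/2$. This has probability $100^{-k}\ge e^{-0.77L}/100$. Since $e^L=3200\,m\ln2m$, the expected number of misjudged trajectories tends to infinity with $m$. We make no claim about other thresholds below $1/2$.

## 7. CONCLUSION

We have given a short, complete proof of the guarantee for AdaptSample, for $0<\epsilon<1$ and $1/2\le\Lambda\le1$. Each trajectory has at most $2/m$ bad rounds in expectation. This bounds the errors on every database. Together with a sum of interval widths, it also bounds the cost when the significance values are uniform.
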